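# THE PROXIMAL POINT ALGORITHM FOR A FINITE FAMILY WITH FREELY VARYING WEIGHTS: HOW MUCH CONVEXITY AND SMOOTHNESS IS NEEDED

Claude

*Autonomous unpublished manuscript*

*Eslamian proved that, in Hilbert spaces, the viscosity proximal point algorithm for finitely many maximal monotone operators with a common zero converges strongly even when the resolvent weights and steps vary arbitrarily above positive lower bounds. We examine how far this theorem extends to m-accretive operators in Banach spaces. Among reflexive spaces with a uniformly Gâteaux differentiable norm, it holds for two or more operators exactly when the space is strictly convex; uniform convexity is not needed. In every space that fails to be strictly convex or fails to be smooth, two linear operators with suitable weights produce a divergent sequence. We also construct uniformly convex, infinitely differentiable norms, arbitrarily close to the norm of $\ell^2$, in which the algorithm with anchoring weights $1/(n+2)$ and unit steps fails to converge strongly for a single operator with a zero.*

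**Keywords:** accretive operators, proximal point algorithm, viscosity method, strict convexity, invariant measure, counterexample.

**MSC2010:** 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

Let $E$ be a real Banach space. A set-valued operator $T$ on $E$, with domain $D(T)$, is called accretive if

$$\|x_1-x_2\|\le\|x_1-x_2+r(y_1-y_2)\|,\qquad r>0,\quad y_i\in Tx_i,\ i=1,2.$$

Its resolvent $J_r^T=(I+rT)^{-1}$ is then single-valued and nonexpansive on the range $R(I+rT)$. If this range is $E$ for every $r>0$, then $T$ is called m-accretive. In a Hilbert space these are the monotone and the maximal monotone operators, respectively.

Rockafellar's algorithm $x_{n+1}=J^T_{r_n}x_n$ [1] approximates a zero of $T$ in a Hilbert space, but in general only weakly [2]. Kamimura and Takahashi [3] and Xu [4] obtained strong convergence by adding an anchor term, and Moudafi's viscosity method [5] replaces the anchor by a contraction $f$. For monotone operators $T_1,\dots,T_m$ with a common zero, Eslamian [6] studied the scheme

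$$x_{n+1}=a_{n,0}f(x_n)+\sum_{i=1}^m a_{n,i}J^{T_i}_{r_n}x_n+e_n,\qquad \sum_{i=0}^m a_{n,i}=1. \tag{1.1}$$

He proved strong convergence to a common zero under the conditions

$$a_{n,0}\to0,\quad \sum_n a_{n,0}=\infty,\quad \liminf_n r_n>0,\quad \sum_n\|e_n\|<\infty,\quad a_{n,i}>b>0\ \ (i\ge1). \tag{1.2}$$

Nothing in (1.2) relates the weights of one step to those of the next. We ask in which Banach spaces this freedom survives.

The Banach space results known to us are of two kinds. Both go back to the theorems of Reich [7] and of Takahashi and Ueda [8] on resolvents. Zegeye and Shahzad [9] worked, under some further hypotheses, in reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, and kept the weights and steps constant. Arguments of this kind compare consecutive iterations, so they need consecutive parameters to be close. Aoyama and Toyoda [10, 11] needed no such closeness, and their method applies to the averages in (1.1), but they assumed uniform convexity as well as uniform Gâteaux differentiability. As in [6], that assumption turns a small decrease of the distance to a common zero into a small displacement.

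In this paper we prove that both restrictions can be removed at once, and we construct examples that limit any further extension. The results concern m-accretive operators with a common zero, under (1.2).

* The scheme converges strongly to a common zero in every reflexive, strictly convex space with a uniformly Gâteaux differentiable norm (Theorem 3.1). Individual steps and intermittently vanishing weights are also allowed.
* For $m\ge2$ it can diverge, with linear operators, in *every* space that is not strictly convex and in *every* space that is not smooth (Theorem 3.2).
* Uniform Gâteaux differentiability cannot be replaced by Fréchet differentiability, even in a uniformly convex space and for $m=1$ (Theorem 3.3). The same example shows this for the resolvent theorem of [7, 8]. We know of no earlier example of this kind.

In the proof of Theorem 3.1 we regard the parameter sequence as a point of a compact shift space. For each invariant measure $\mu$, the varying averages become a single nonexpansive mapping on a subset of $L^2(\mu;E)$. Such a lifting is familiar from the random ergodic theorem of Beck and Schwartz [12]. The use of Banach limits follows Shioji and Takahashi [13], and the passage from an anchor to a contraction follows Suzuki [14].

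## 2. Preliminaries

The space $E$ is smooth if each unit vector has exactly one norming functional. In that case $j(x)$ denotes the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. It is the Gâteaux derivative of $\frac12\|\cdot\|^2$, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

In a smooth space, $T$ is accretive if and only if $\langle y_1-y_2,j(x_1-x_2)\rangle\ge0$ whenever $y_i\in Tx_i$.

The norm is uniformly Gâteaux differentiable if its derivative in each fixed direction exists uniformly over the unit sphere. We use this property in the following equivalent form (see [15]):

**(U)** $E$ is smooth and, for each $h\in E$, the function $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets.

Let $K\subset E$ be nonempty, closed and convex. We say that $T$ satisfies the *range condition on $K$* if $\overline{D(T)}\subset K\subset R(I+rT)$ for all $r>0$. For accretive $T$, the resolvent $J_r^T$ then maps $K$ into itself, and its fixed point set is $T^{-1}(0)$.

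**Lemma 2.1.** ([4]) *Let $c_n\ge0$ satisfy $c_{n+1}\le(1-t_n)c_n+t_nb_n+\beta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $\beta_n\ge0$ and $\sum\beta_n<\infty$. Then $c_n\to0$.*

The next lemma is the resolvent theorem of [7, 8] in the form we need. We include the standard proof.

**Lemma 2.2.** *Let $E$ be reflexive and strictly convex and satisfy (U). Let $T$ be accretive, satisfy the range condition on $K$, and have a zero. For each $u\in K$, the strong limit $J^T_\infty u=\lim_{r\to\infty}J_r^Tu$ exists and is a zero of $T$. Moreover,*

$$\langle u-J_r^Tu,\ j(J_r^Tu-p)\rangle\ge0,\qquad p\in T^{-1}(0),\quad 0<r\le\infty. \tag{2.2}$$

*Proof.* Write $J_r=J_r^T$. For finite $r$, (2.2) follows from accretivity. The points $J_ru$ are bounded, and $\|J_ru-J_1J_ru\|\le\|u-J_ru\|/r$.

Let $r_n\to\infty$, put $y_n=J_{r_n}u$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The minimizers on $K$ of $y\mapsto\lim_{\mathcal U}\|y_n-y\|^2$ form a nonempty closed convex set that is invariant under $J_1$. This set has a unique point $q$ nearest to a given zero of $T$. By nonexpansiveness, $J_1q=q$.

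Compare $q$ with $q+\tau(u-q)$, apply (2.1), and let $\tau\downarrow0$ using (U). This gives $\lim_{\mathcal U}\langle u-q,j(y_n-q)\rangle\le0$. By (2.2), $\|y_n-q\|^2\le\langle u-q,j(y_n-q)\rangle$, so a subsequence of $\{y_n\}$ converges to $q$.

Passing to the limit in (2.2) gives $\langle u-q,j(q-p)\rangle\ge0$ for all zeros $p$. At most one zero $q$ has this property, so $J_ru\to q$. □

**Remark 1.** If $N:K\to K$ is nonexpansive and has a fixed point, Lemma 2.2 applies to $T=I-N$. It shows that the solution of $y_s=su+(1-s)Ny_s$ converges strongly, as $s\downarrow0$, to a fixed point $Qu$ of $N$. The mapping $Q$ is nonexpansive, and $\langle u-Qu,j(p-Qu)\rangle\le0$ for every fixed point $p$ of $N$.

Part (ii) of the next lemma is a version of Bruck's observation [16] on convex combinations. Part (iii) takes the place of uniform convexity: a step that hardly decreases the distance to a common zero may be long, but it hardly changes the value of $\langle h,j(\cdot)\rangle$.

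**Lemma 2.3.** *Let $E$ be as in Lemma 2.2. Let $T_1,\dots,T_m$ be accretive and satisfy the range condition on $K$, with $Z=\bigcap_iT_i^{-1}(0)\ne\emptyset$. For $\pi=(\lambda_1,\dots,\lambda_m;r_1,\dots,r_m)$, where $\lambda_i\ge0$, $\sum\lambda_i=1$ and $0<r_i\le\infty$, put*

$$S_\pi=\sum_{i=1}^m\lambda_iJ^{T_i}_{r_i}.$$

(i) *$S_\pi:K\to K$ is nonexpansive and fixes each point of $Z$, and $(\pi,x)\mapsto S_\pi x$ is continuous.*

(ii) *If $p\in Z$ and $\|S_\pi x-p\|=\|x-p\|$, then $S_\pi x=x$, and $x\in T_i^{-1}(0)$ whenever $\lambda_i>0$.*

(iii) *Given $h\in E$ and $R,\eta>0$, there is $C>0$ such that*

$$|\langle h,j(S_\pi x-p)-j(x-p)\rangle|\le\eta+C\big(\|x-p\|^2-\|S_\pi x-p\|^2\big)$$

*for all $\pi$, all $p\in Z$ and all $x\in K$ with $\|x-p\|\le R$.*

*Proof.* (i) The resolvent identity gives $\|J_rx-J_{r'}x\|\le|1-r'/r|\,\|x-J_rx\|$ for finite $r,r'$. Continuity at $r=\infty$ is Lemma 2.2. Joint continuity then follows from nonexpansiveness in $x$.

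For the other parts, put

$$V(v,w)=\|v\|^2-2\langle v,j(w)\rangle+\|w\|^2\ge0,$$

and write $v=x-p$, $v_i=J^{T_i}_{r_i}x-p$ and $\bar v=\sum\lambda_iv_i$. By (2.2), $V(v,v_i)\le\|v\|^2-\|v_i\|^2$. Also $\sum\lambda_iV(v_i,\bar v)=\sum\lambda_i\|v_i\|^2-\|\bar v\|^2$. Hence

$$\sum_{i=1}^m\lambda_i\big(V(v,v_i)+V(v_i,\bar v)\big)\le\|v\|^2-\|\bar v\|^2. \tag{2.3}$$

(ii) If the right side of (2.3) vanishes and $\lambda_i>0$, then $V(v,v_i)=0$. This means that $\|v\|=\|v_i\|=\frac12\|v+v_i\|$, so $v=v_i$ by strict convexity.

(iii) For $w,w'\in E$ and $\tau>0$, inequality (2.1) gives

$$0\le V(w+\tau h,w')\le V(w,w')+2\tau\langle h,j(w+\tau h)-j(w')\rangle.$$

The same holds with $-h$ in place of $h$. By (U), choose $\tau$ so that $|\langle h,j(w\pm\tau h)-j(w)\rangle|\le\eta/2$ for $\|w\|\le R$. For such $w$,

$$|\langle h,j(w')-j(w)\rangle|\le\frac\eta2+\frac{V(w,w')}{2\tau}.$$

Apply this to the pairs $(v,v_i)$ and $(v_i,\bar v)$, average with the weights $\lambda_i$, and use (2.3). □

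**Lemma 2.4.** *If $E$ is reflexive and strictly convex and satisfies (U), then the same is true of the Bochner space $L^2(\mu;E)$ for every probability measure $\mu$.*

*Proof.* Reflexivity is classical [17]. Strict convexity follows by integrating the strictly convex function $\|\cdot\|^2$.

By dominated convergence, the derivative of $\frac12\|\cdot\|_{L^2}^2$ at $y$ in the direction $h$ is $\int\langle h,j(y)\rangle\,d\mu$. Its modulus is at most $\|h\|_{L^2}\|y\|_{L^2}$. By density of simple functions, it therefore suffices to verify (U) for $h=1_Av$, with $A$ measurable and $v\in E$.

Let $y_n,y_n'$ be bounded in $L^2$ with $\|y_n-y_n'\|_{L^2}\to0$. By Chebyshev's inequality and (U) in $E$, the functions $\langle v,j(y_n)-j(y_n')\rangle$ tend to zero in measure. They are bounded in $L^2(\mu)$, so they tend to zero in $L^1(\mu)$. □

**Lemma 2.5.** *Let $t_n\in[0,1)$, $t_n\to0$ and $\sum t_n=\infty$. Let $D_n,\delta_n\ge0$ and $\gamma_n\in\mathbb R$ satisfy*

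$$D_{n+1}\le(1-t_n)(D_n-\delta_n)+2t_n\gamma_{n+1}.$$

*Suppose that for each $\eta>0$ the following hold:*

(a) *for some integer $P\ge1$, we have $\frac1P\sum_{l=0}^{P-1}\gamma_{n+l}\le\eta$ for all large $n$;*

(b) *for some $C>0$, we have $|\gamma_{n+1}-\gamma_n|\le\eta+C\delta_n$ for all large $n$.*

*Then $D_n\to0$.*

*Proof.* Fix $\eta$. Take $P$ from (a), and then take $C$ from (b) with $\eta/P$ in place of $\eta$. Put $\Sigma_n=\sum_{l=0}^P\delta_{n-l}$. For large $n$, each of $\gamma_{n+2-P},\dots,\gamma_{n+1}$ differs from $\gamma_{n+1}$ by at most $\eta+C\Sigma_n$. Thus

$$\gamma_{n+1}\le2\eta+C\Sigma_n.$$

Define

$$G_n=\sum_{l=1}^P(P+1-l)\delta_{n-l},\qquad W_n=D_n+\frac{G_n}{4P}.$$

Then $G_n\le P\Sigma_n$ and $G_{n+1}=G_n+P\delta_n-\sum_{l=1}^P\delta_{n-l}$. For large $n$ we have $t_n\le\frac12$, and therefore

$$W_{n+1}\le(1-t_n)W_n+4\eta t_n+\Big(\big(2C+\tfrac14\big)t_n-\frac1{4P}\Big)\Sigma_n.$$

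The last term is eventually nonpositive. Hence $\limsup D_n\le\limsup W_n\le4\eta$, and $\eta$ is arbitrary. □

## 3. Main Results

We begin with the convergence theorem. Its conditions (i)–(iv) are implied by (1.2).

**Theorem 3.1.** *Let $E$ be a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Let $T_1,\dots,T_m$ be accretive operators, each satisfying the range condition on a closed convex set $K$, with $Z=\bigcap_iT_i^{-1}(0)\neq\emptyset$. Let $f:K\to K$ be a $k$-contraction, $0\le k<1$. Suppose that a sequence $\{x_n\}\subset K$ satisfies*

$$x_{n+1}=a_{n,0}f(x_n)+\sum_{i=1}^ma_{n,i}J^{T_i}_{r_{n,i}}x_n+e_n,\qquad n\ge0,$$

*where $a_{n,i}\ge0$, $a_{n,0}<1$, $\sum_{i=0}^ma_{n,i}=1$, $r_{n,i}>0$, and*

(i) *$a_{n,0}\to0$ and $\sum_na_{n,0}=\infty$;*

(ii) *$\liminf_nr_{n,i}>0$ for each $i$;*

(iii) *$\sum_n\|e_n\|<\infty$;*

(iv) *there are $b>0$ and $L\ge1$ such that $\sum_{l=0}^{L-1}a_{n+l,i}\ge b$ for all $n\ge0$ and $1\le i\le m$.*

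*Then $\{x_n\}$ converges strongly to the unique $z\in Z$ such that*

$$\langle f(z)-z,\ j(p-z)\rangle\le0\qquad\text{for all }p\in Z. \tag{3.1}$$

*Proof.* **Step 1: reduction to a fixed anchor.** By Lemma 2.3(ii), the fixed point set of $\frac1m\sum_iJ_1^{T_i}$ is $Z$. Let $Q$ be the mapping associated with this average in Remark 1. The contraction $Q\circ f$ has a fixed point $z\in Z$, and $z$ satisfies (3.1). If $z'$ also satisfies (3.1), adding the two inequalities gives $\|z-z'\|^2\le k\|z-z'\|^2$. So $z$ is unique.

Put $u=f(z)$ and $t_n=a_{n,0}$. Let $\pi_n$ consist of the weights $a_{n,i}/(1-t_n)$ and the steps $r_{n,i}$, and write $S_n=S_{\pi_n}$. Define

$$w_0=x_0,\qquad w_{n+1}=t_nu+(1-t_n)S_nw_n.$$

Then

$$\|x_{n+1}-w_{n+1}\|\le\big(1-(1-k)t_n\big)\|x_n-w_n\|+kt_n\|w_n-z\|+\|e_n\|.$$

By Lemma 2.1, it suffices to prove that $w_n\to z$.

By induction, $\|w_n-z\|\le R:=\max\{\|x_0-z\|,\|u-z\|\}$. Consequently $\beta_n:=\|w_{n+1}-S_nw_n\|\to0$. Set

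$$D_n=\|w_n-z\|^2,\qquad\delta_n=D_n-\|S_nw_n-z\|^2\ge0,\qquad\gamma_n=\langle u-z,j(w_n-z)\rangle.$$

Inequality (2.1) gives the recursion in Lemma 2.5. Condition (b) of that lemma follows from Lemma 2.3(iii), property (U) and $\beta_n\to0$. It remains to prove condition (a).

**Step 2: the space of parameter sequences.** We may assume $b\le1/m$. Choose $\rho>0$ with $r_{n,i}\ge\rho$ for all $n,i$. Let $\Lambda$ be the compact metrizable space of all parameters $\pi$ whose steps lie in $[\rho,\infty]$.

Let $\Omega\subset\Lambda^{\mathbb Z}$ consist of the sequences in which, for each $i$, any $L$ consecutive $i$th weights have sum at least $b$. This space is compact, and the shift $(\sigma\omega)_n=\omega_{n+1}$ is a homeomorphism of it. We extend $\{\pi_n\}$ to a point $\omega^*\in\Omega$ by using weights $1/m$ and steps $\rho$ at negative indices.

For $y:\Omega\to K$, define

$$(\mathbf Sy)(\omega)=S_{\omega_{-1}}\,y(\sigma^{-1}\omega).$$

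By Lemma 2.3(i), $\mathbf S$ is a nonexpansive self-mapping of $C(\Omega;K)$ with the supremum metric. For $0<s<1$, the contraction $y\mapsto su+(1-s)\mathbf Sy$ has a unique continuous fixed point $y_s$. It satisfies

$$y_s(\sigma\omega)=su+(1-s)S_{\omega_0}y_s(\omega),\qquad\|y_s(\omega)-z\|\le\|u-z\|. \tag{3.2}$$

The bound holds because the contraction preserves the closed set of functions satisfying it.

**Step 3: convergence in mean.** We claim that, for every $\sigma$-invariant Borel probability measure $\mu$ on $\Omega$,

$$\lim_{s\downarrow0}\int\|y_s-z\|^2\,d\mu=0. \tag{3.3}$$

By invariance of $\mu$, the formula for $\mathbf S$ defines a nonexpansive self-mapping of the closed convex set of $K$-valued functions in $L^2(\mu;E)$. It fixes the constant function $z$. By Lemma 2.4 and Remark 1, $y_s$ converges in $L^2(\mu;E)$ to a function $y$ with

$$y(\sigma\omega)=S_{\omega_0}y(\omega)\quad\text{almost everywhere.}$$

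In particular, $\|y(\sigma\omega)-z\|^2\le\|y(\omega)-z\|^2$. Both sides have the same integral, so equality holds almost everywhere. Lemma 2.3(ii) now shows that, almost everywhere, $y(\sigma\omega)=y(\omega)$, and $y(\omega)\in T_i^{-1}(0)$ whenever the $i$th weight of $\omega_0$ is positive.

Apply this at $\omega,\sigma\omega,\dots,\sigma^{L-1}\omega$. By the definition of $\Omega$, every index $i$ has a positive weight at one of these times. Hence $y(\omega)\in Z$ almost everywhere.

By (2.1) and (3.2),

$$\|y_s(\sigma\omega)-z\|^2\le(1-s)^2\|y_s(\omega)-z\|^2+2s\langle u-z,j(y_s(\sigma\omega)-z)\rangle.$$

Integration gives

$$(2-s)\int\|y_s-z\|^2\,d\mu\le2\int\langle u-z,j(y_s-z)\rangle\,d\mu.$$

The right side tends to $2\int\langle u-z,j(y-z)\rangle\,d\mu$, which is nonpositive by (3.1). This proves (3.3).

**Step 4: proof of condition (a).** Suppose that (a) fails for some $\eta>0$. For each $P$, choose $n_P\ge P$ with $\frac1P\sum_{l<P}\gamma_{n_P+l}>\eta$. Fix a free ultrafilter $\mathcal U$, and define, for bounded real sequences,

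$$M(c_n)=\lim_{P\to\mathcal U}\frac1P\sum_{l=0}^{P-1}c_{n_P+l}.$$

This functional is linear, positive, normalized and shift invariant. It vanishes on null sequences, and $M(\gamma_n)\ge\eta$. By the Riesz representation theorem,

$$\int\psi\,d\mu=M\big(\psi(\sigma^n\omega^*)\big),\qquad\psi\in C(\Omega),$$

defines a $\sigma$-invariant probability measure $\mu$.

Fix $s$, and put $y_{s,n}=y_s(\sigma^n\omega^*)$ and $d_n=w_n-y_{s,n}$. Then $\|d_n\|\le2R$. By (3.2),

$$d_{n+1}=(1-s)(w_{n+1}-S_ny_{s,n})+s\,d_{n+1}-s(u-y_{s,n+1}).$$

Pair this identity with $j(d_{n+1})$ and use $\|w_{n+1}-S_ny_{s,n}\|\le\|d_n\|+\beta_n$. We obtain

$$s\langle u-y_{s,n+1},j(d_{n+1})\rangle\le(1-s)\Big(\tfrac12\|d_n\|^2-\tfrac12\|d_{n+1}\|^2+2R\beta_n\Big).$$

Applying $M$ gives

$$M\big(\langle u-y_{s,n},j(w_n-y_{s,n})\rangle\big)\le0.$$

By (U), there is a constant $C$, independent of $n$ and $s$, such that

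$$\gamma_n\le\langle u-y_{s,n},j(w_n-y_{s,n})\rangle+\frac\eta2+C\|y_{s,n}-z\|.$$

Therefore

$$\eta\le M(\gamma_n)\le\frac\eta2+C\int\|y_s-z\|\,d\mu.$$

For small $s$ this contradicts (3.3). Thus (a) holds, and Lemma 2.5 gives $w_n\to z$. □

**Remark 2.** For m-accretive operators one may take $K=E$, and the assumption $\{x_n\}\subset K$ is then automatic. In [6] only $\bigcap_i\overline{D(T_i)}\subset K$ is required. We require each domain to lie in $K$ so that every resolvent maps $K$ into itself.

Theorem 3.1 covers spaces that admit no equivalent uniformly convex norm. One example is the $\ell^2$-sum, over $n\ge2$, of the spaces $(\mathbb R^n,\|\cdot\|_{\ell^n})$. It is reflexive and strictly convex, and (U) can be checked on finitely supported $h$. It contains almost isometric copies of $(\mathbb R^n,\|\cdot\|_\infty)$ for large $n$.

Our first example shows that strict convexity and smoothness are both forced as soon as there are two operators.

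**Theorem 3.2.** *Let $m\ge2$, and let $E$ be a Banach space that is not strictly convex or is not smooth. Let $t_n\in[0,1)$ satisfy $t_n\to0$ and $\sum t_n=\infty$. Then there are bounded linear m-accretive operators $T_1,\dots,T_m$, a constant mapping $f$, and weights satisfying (1.2) with $a_{n,0}=t_n$, such that the sequence (1.1), with $r_n=1$ and $e_n=0$, has two distinct strong cluster points.*

*Proof.* If $E$ is not strictly convex, choose unit vectors $v_1\ne v_2$ and a norm-one functional $\phi$ with $\phi(v_1)=\phi(v_2)=1$. Put $P_ix=\phi(x)v_i$.

Otherwise $E$ is not smooth. Choose a unit vector $v$ and norm-one functionals $\phi_1\neq\phi_2$ with $\phi_i(v)=1$. Put $P_ix=\phi_i(x)v$.

In both cases $P_1\ne P_2$, and every $P^\lambda=\lambda P_1+(1-\lambda)P_2$ with $0\le\lambda\le1$ is a projection of norm one. The operators

$$T_1=I-P_1,\qquad T_2=\dots=T_m=I-P_2$$

are m-accretive and vanish at $0$. The resolvent of $I-P_i$ with step $1$ is $\frac12(I+P_i)$.

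Choose $u$ with $P_1u\ne P_2u$, and let $f\equiv u$ and $x_0=u$. For $\lambda_n\in\{\frac13,\frac23\}$, use the weights

$$a_{n,1}=(1-t_n)\lambda_n,\qquad a_{n,i}=\frac{(1-t_n)(1-\lambda_n)}{m-1}\quad(i\ge2).$$

They are bounded away from zero. If $\lambda_n=\lambda$ from some index on, then from that index on

$$P^\lambda x_{n+1}=t_nP^\lambda u+(1-t_n)P^\lambda x_n,$$

$$(I-P^\lambda)x_{n+1}=t_n(I-P^\lambda)u+\tfrac12(1-t_n)(I-P^\lambda)x_n.$$

Hence $x_n\to P^\lambda u$, whatever the earlier weights were. Now alternate the two values of $\lambda$, keeping the $l$th block running until the iterate is within $1/l$ of the corresponding point $P^\lambda u$. Both $P^{1/3}u$ and $P^{2/3}u$ are cluster points, and they are distinct. □

The second example shows that, in infinite dimension, strengthening strict convexity to uniform convexity does not compensate for the loss of uniformity in (U).

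**Theorem 3.3.** *For every $\kappa\in(0,1]$, the Hilbert space $\mathbb R\times\ell^2$, with its usual norm $|\cdot|_2$, has a norm $\|\cdot\|$ with the following properties.*

(a) *The norm satisfies $|x|_2\le\|x\|\le(1+\kappa)|x|_2$, is uniformly convex, and is infinitely Fréchet differentiable away from $0$.*

(b) *There are a Lipschitz m-accretive operator $T$ with $T0=0$ and a point $u$ such that*

$$x_0=u,\qquad x_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,J_1^Tx_n \tag{3.4}$$

*does not converge strongly. Moreover, $J_r^Tu$ does not converge strongly as $r\to\infty$.*

*Proof.* For $l\ge0$, put

$$\rho_l=2^{-l},\qquad\varepsilon_l=2^{-l(l+1)},\qquad\theta=\frac\kappa4.$$

Thus $\varepsilon_l=\rho_l^2\varepsilon_{l-1}$ for $l\ge1$.

**Step 1: the norm.** For $x=(h,\xi)$ with $\xi=(\xi_l)_{l\ge1}$, define

$$|x|_1^2=h^2+\sum_l\rho_l^2\xi_l^2,\qquad|x|_2^2=h^2+\sum_l\xi_l^2,\qquad\|x\|=\kappa|x|_1+|x|_2.$$

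Both $|\cdot|_1$ and $|\cdot|_2$ come from continuous inner products $(\cdot,\cdot)_1$ and $(\cdot,\cdot)_2$. The norm bounds and the differentiability in (a) follow.

Suppose that $\|x_n\|=\|y_n\|=1$ and $\|x_n+y_n\|\to2$. Then $|x_n|_2+|y_n|_2-|x_n+y_n|_2\to0$, so $x_n/|x_n|_2-y_n/|y_n|_2\to0$. Normalizing with respect to $\|\cdot\|$ gives $x_n-y_n\to0$. This proves uniform convexity.

For $x\ne0$, differentiation of the norm yields

$$\langle v,j(x)\rangle=\|x\|\left(\kappa\frac{(v,x)_1}{|x|_1}+\frac{(v,x)_2}{|x|_2}\right). \tag{3.5}$$

**Step 2: a family of linear accretive operators.** Let $\mathbf e_\nu$ be the $\nu$th unit vector of $\ell^2$. Define

$$B_0(h,\xi)=\big(0,(\varepsilon_l\xi_l)_l\big),\qquad B_\nu(h,\xi)=B_0(h,\xi)+\frac{\varepsilon_\nu}{\rho_\nu}\,h\,(1,-\theta\mathbf e_\nu)\quad(\nu\ge1).$$

These operators are uniformly bounded. We claim that $\langle B_\nu x,j(x)\rangle\ge0$ for all $x$ and $\nu$. For $\nu=0$ this is immediate from (3.5).

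Let $\nu\ge1$ and $x\ne0$, and write $c=\varepsilon_\nu/\rho_\nu$. Then

$$I_1:=(B_\nu x,x)_1=ch^2+\sum_l\varepsilon_l\rho_l^2\xi_l^2-\theta c\rho_\nu^2h\xi_\nu,$$

$$I_2:=(B_\nu x,x)_2=ch^2+\sum_l\varepsilon_l\xi_l^2-\theta ch\xi_\nu.$$

Since

$$\theta c\rho_\nu^2|h\xi_\nu|\le\tfrac12ch^2+\tfrac12\theta^2\varepsilon_\nu\rho_\nu^3\xi_\nu^2,$$

we have $I_1\ge\frac12ch^2$. The claim follows if $I_2\ge0$.

Suppose that $I_2<0$. Then $\sum_l\varepsilon_l\xi_l^2<\theta c|h\xi_\nu|$. The term $l=\nu$ gives

$$\rho_\nu|\xi_\nu|<\theta|h|.$$

The terms $l<\nu$ then give

$$\varepsilon_{\nu-1}\sum_{l<\nu}\xi_l^2\le\theta c|h\xi_\nu|\le\frac{\theta^2\varepsilon_\nu}{\rho_\nu^2}h^2=\theta^2\varepsilon_{\nu-1}h^2.$$

Hence $|x|_1\le(1+\theta)|h|+\rho_\nu|x|_2$. Multiplying by $|\xi_\nu|$, and using $|\xi_\nu|\le|x|_2$ and $\rho_\nu|\xi_\nu|<\theta|h|$, we get

$$|\xi_\nu|\,|x|_1\le(1+2\theta)|h|\,|x|_2\le\tfrac32|h|\,|x|_2.$$

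Therefore

$$-\frac{I_2}{|x|_2}\le\frac{\theta c|h\xi_\nu|}{|x|_2}\le\frac{3\kappa}8\,\frac{ch^2}{|x|_1}\le\kappa\frac{I_1}{|x|_1}.$$

By (3.5), the claim is proved.

**Step 3: the operator.** For $l\ge1$, let $\varphi_l:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\rho_l]$, equal to $1$ on $[2\rho_l,\infty)$, and affine in between. Put $g=\sum_{l\ge1}\varepsilon_l\varphi_l$ and

$$T(h,\xi)=\Big(g(h),\ \big(\varepsilon_l(\xi_l-\theta\varphi_l(h))\big)_l\Big).$$

Clearly $T0=0$. Let $x=(h,\xi)$ and $x'=(h',\xi')$. For $\nu\ge1$, let $\mu_\nu$ be the proportion of the interval between $h$ and $h'$ that lies in $[\rho_\nu,2\rho_\nu]$, with $\mu_\nu=0$ if $h=h'$. These intervals do not overlap, so $\mu_0:=1-\sum_{\nu\ge1}\mu_\nu\ge0$. Direct substitution gives

$$Tx-Tx'=\sum_{\nu\ge0}\mu_\nu B_\nu(x-x').$$

By Step 2, $T$ is Lipschitz and accretive.

The equation $(\tilde h,\tilde\xi)+rT(\tilde h,\tilde\xi)=(h,\xi)$ is solved by

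$$\tilde h+rg(\tilde h)=h,\qquad\tilde\xi_l=\frac{\xi_l+r\varepsilon_l\theta\varphi_l(\tilde h)}{1+r\varepsilon_l}. \tag{3.6}$$

The first equation has a unique solution because $g$ is continuous and nondecreasing, and the second defines an element of $\ell^2$. Thus $T$ is m-accretive.

**Step 4: divergence.** Take $u=(1,0)$. Fix $\nu\ge2$, and write $\varepsilon=\varepsilon_\nu$. We have

$$2\rho_\nu\le\tfrac12,\qquad g(2\rho_\nu)=\sum_{l\ge\nu}\varepsilon_l\le2\varepsilon.$$

For $r=1/(4\varepsilon)$ it follows that $2\rho_\nu+rg(2\rho_\nu)\le1$. By (3.6), the first component of $J_r^Tu$ is at least $2\rho_\nu$, and its $\nu$th coordinate in $\ell^2$ equals $\theta/5$. Coordinates tend to zero uniformly on relatively compact subsets of $\ell^2$. Since $\nu$ is arbitrary, $J_r^Tu$ does not converge strongly as $r\to\infty$.

For the sequence (3.4), let $N$ be the integer with $N+1=1/(4\varepsilon)$. Denote the first components of $x_n$ and $J_1^Tx_n$ by $h_n$ and $\tilde h_n$, and their $\nu$th coordinates by $q_n$ and $\tilde q_n$.

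We have $h_0=1\ge2\rho_\nu+2\varepsilon$. If $n<N$ and $h_n\ge2\rho_\nu+2\varepsilon$, then (3.6) gives $\tilde h_n\ge2\rho_\nu$, and so

$$h_{n+1}\ge2\rho_\nu+\frac{1-2\rho_\nu}{n+2}\ge2\rho_\nu+2\varepsilon.$$

By induction, $\varphi_\nu(\tilde h_n)=1$ for all $n<N$. For these $n$,

$$\tilde q_n=q_n+\varepsilon(\theta-\tilde q_n),\qquad(n+2)q_{n+1}=(n+1)\tilde q_n.$$

Starting from $q_0=0$, these relations give $0\le\tilde q_n\le(n+1)\theta\varepsilon\le\theta/4$. Hence

$$(n+2)q_{n+1}\ge(n+1)q_n+\tfrac34\theta\varepsilon(n+1).$$

Summing over $n<N$ and using $\varepsilon N\ge\frac18$, we obtain

$$q_N\ge\tfrac38\theta\varepsilon N\ge\frac{3\theta}{64}.$$

Thus, for every $\nu\ge2$, some iterate has $\nu$th coordinate at least $3\theta/64$. The sequence $\{x_n\}$ is not relatively compact, so it does not converge strongly. □

Say that $E$ has property $(\mathrm P_m)$ if, for all m-accretive operators $T_1,\dots,T_m$ with a common zero and every contraction $f:E\to E$, each sequence (1.1) satisfying (1.2) converges strongly to a common zero. In this language, Theorem 3.2 of [6] gives $(\mathrm P_m)$ for Hilbert spaces. Combining our three theorems, with $T_1=\dots=T_m=T$ in Theorem 3.3, we obtain the following.

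**Corollary 3.1.** *Let $m\ge2$.*

(i) *A reflexive Banach space with a uniformly Gâteaux differentiable norm has $(\mathrm P_m)$ if and only if it is strictly convex. In particular, this holds for uniformly smooth spaces.*

(ii) *A finite-dimensional space has $(\mathrm P_m)$ if and only if it is strictly convex and smooth.*

(iii) *There are uniformly convex spaces with a Fréchet differentiable norm, arbitrarily close to $\ell^2$ in the Banach–Mazur distance, that fail $(\mathrm P_m)$.*

We do not determine whether reflexivity is necessary for $(\mathrm P_m)$, or which infinite-dimensional smooth spaces without (U) have this property.
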